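# NONPARAMETRIC IDENTIFICATION OF COMPONENT DISTRIBUTIONS FROM TWO DEPENDENT TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The results of two tests, independent within each of two latent classes, do not in general determine the class distributions. We ask whether the fault lies with the number of tests or with their independence. Let each class have its own unknown continuous marginals and its own unknown nonsingular Gaussian copula. We show that two tests then identify two distinct classes whenever the correlation is nonzero in at least one class, apart from one explicit exception. For any finite numbers of tests and classes we determine exactly when two such mixtures coincide. Two classes that differ in both marginals are also identified under a known common copula that is typical in the sense of Baire, although this fails for every Frank copula. In the Gaussian case a minimum distance estimator is consistent whenever the representation is unique. For two tests it is root-$n$ consistent, pointwise, if in addition the marginal densities are positive and continuous, the correlations are nonzero, and the local dependence functions of the classes differ almost everywhere.

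*Key words and phrases.* Ax's theorem, copula, diagnostic test, identification, latent class model, nonparanormal distribution, random effect.

## 1. Introduction and summary

When no gold standard is available, the accuracy of $k$ diagnostic tests must be inferred from patients whose disease status is unknown. The usual device is to take the tests to be independent within the healthy and diseased classes, so that their results have distribution function

$$F(x)=\pi\prod_{j=1}^kF_{j1}(x_j)+(1-\pi)\prod_{j=1}^kF_{j2}(x_j).\tag{1.1}$$

Hall and Zhou (2003) proved that, under an irreducibility condition, (1.1) determines $\pi$ and the $F_{jr}$ nonparametrically if $k\ge3$. For $k=2$ they found a two-parameter family of solutions. They also showed that a random effect, which makes the tests dependent within classes, can destroy identifiability for every $k$.

These findings suggest that three tests are needed at best, and that dependence makes matters worse. We ask whether dependence can instead remove the two-parameter ambiguity. To this end we consider the model

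$$F(x)=\sum_{r=1}^m\pi_r\,C_r\{F_{1r}(x_1),\dots,F_{kr}(x_k)\},\tag{1.2}$$

where $C_r$ is the copula of the $r$th class. The marginals $F_{jr}$ are continuous but otherwise arbitrary, and nothing ties those of one class to those of another.

Suppose first that each $C_r$ is Gaussian, with an unknown nonsingular correlation matrix. We shall show that two tests identify two distinct classes as soon as the tests are correlated in at least one of them. There is a single exception. It requires equal proportions, equal correlations, and a test whose distribution is the same in both classes. Thus the two-parameter family exists only at zero correlation.

This follows from a result valid for all $k$ and $m$. The distribution of the test results determines their joint distribution with the patient's within-class percentiles, on those tests that are correlated with some other test in the patient's class. Under a separation condition, for example that the correlation matrices are distinct, $F$ therefore has only one representation with at most $m$ classes. No smoothness, support or tail condition is involved.

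The phenomenon is not peculiar to the Gaussian copula, but neither is it universal. It occurs for a Baire-typical known bivariate copula with positive continuous density. On the other hand, for each Frank copula there is a mixture with a continuum of two-class representations.

There is a large literature on extensions of (1.1). Hall, Neeman, Pakyari and Elmore (2005) and Allman, Matias and Rhodes (2009) treat more classes, using at least three conditionally independent coordinates or blocks. With fewer coordinates, identification has been obtained by restricting the components: to symmetric location families [Bordes, Mottelet and Vandekerkhove (2006), Hunter, Wang and Hettmansperger (2007)], in their tails [Jochmans, Henry and Salanié (2017)], or to be well separated [Aragam, Dan, Xing and Ravikumar (2020)]. Zhu and Hunter (2019) relax independence by class-specific linear transformations, and leave identifiability open.

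Model (1.2) itself is not new. It has been used for clustering with parametric marginals [Kosmidis and Karlis (2016)], with location-shift marginals [Mazo (2017)], and with nonparametric marginals [Mazo and Averyanov (2019), Levine and Mazo (2024)]. Its Gaussian-copula components are the nonparanormal distributions of Liu, Lafferty and Wasserman (2009). We know of no earlier identifiability theorem for (1.2) with dependent tests and unrestricted class-specific marginals. The closest classical result is that of Yakowitz and Spragins (1968) on normal mixtures. Our proof reduces the problem to theirs by means of a transcendence theorem of Ax (1971).

The model and an estimator are described in Section 2. Results are stated in Section 3 and proved in Section 4.

## 2. Methodology and assumptions

### 2.1. The model

A *representation* of $F$ is an expression (1.2) in which $m$ is finite, each $\pi_r>0$, and each $F_{jr}$ is continuous. Representations that differ only in the labelling of classes are regarded as the same. Except in Section 3.2 and the proofs of its results, $C_r$ is the copula of the $N(0,\Sigma_r)$ distribution, where $\Sigma_r$ is a nonsingular correlation matrix. When $k=2$ we write $\rho_r$ for the correlation.

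Let $X=(X_1,\dots,X_k)$ denote a patient's results and $D$ the unobserved class. Write $P_r$ for the distribution of $X$ given $D=r$, and $P_{jr}$ for its $j$th marginal. Define the quantile functions and normal scores by

$$Q_{jr}(t)=\inf\{x:F_{jr}(x)\ge t\},\qquad u_{jr}=\Phi^{-1}\circ F_{jr}.$$

Say that test $j$ is *linked* under $\Sigma$ if $\Sigma_{ij}\neq0$ for some $i\ne j$. This is equivalent to the same property of $\Sigma^{-1}$. Let $L(\Sigma)$ be the set of linked tests.

### 2.2. Estimation

Let $F_n$ be the empirical distribution function of a random sample of size $n$ from $F$, and take $m$ to be known. Let $\widehat F$, with ingredients $\hat\pi_r$, $\widehat\Sigma_r$ and $\widehat F_{jr}$, be any $m$-class mixture of the above form that minimizes $\|\widehat F-F_n\|_\infty$ to within $n^{-1/2}$. No smoothing parameter is needed. By comparison with the true $F$,

$$\|\widehat F-F\|_\infty\le2\|F_n-F\|_\infty+n^{-1/2}.\tag{2.1}$$

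The right-hand side tends to zero almost surely and equals $O_p(n^{-1/2})$. We do not address computation.

### 2.3. Dependence assumption

Model (1.2) includes the normal random effects model in which, for a patient in class $r$,

$$u_{jr}(X_j)=b_{jr}\Lambda+(1-b_{jr}^2)^{1/2}e_j,\qquad|b_{jr}|<1,$$

where $\Lambda,e_1,\dots,e_k$ are independent and standard normal. This is a version for continuous tests, with unknown transformations, of the model of Qu, Tan and Kutner (1996). The off-diagonal entries of $\Sigma_r$ are $b_{ir}b_{jr}$.

The model also allows the tests to be independent among healthy patients and dependent among diseased ones. Hall and Zhou (2003, Section 2.3) approach that case using prior information or training data. Under a Gaussian copula neither is required.

## 3. Theoretical properties

### 3.1. Identifiability under Gaussian copulas

For a correlation matrix $\Sigma$, with $L=L(\Sigma)$, and for $t\in(0,1)^L$, define a measure on $\mathbb R^k$ by

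$$\nu_{\Sigma,t}=\sum_{r:\,\Sigma_r=\Sigma}\pi_r\ \bigotimes_{j\in L}\delta_{Q_{jr}(t_j)}\otimes\bigotimes_{j\notin L}P_{jr},\tag{3.1}$$

where $\delta_x$ is the unit mass at $x$.

**Theorem 3.1.** *Consider two mixtures (1.2) with continuous marginals and nonsingular Gaussian copulas, and with possibly different numbers of classes. The following are equivalent.*

(i) *They give the same distribution of $X$.*

(ii) *They give the same joint distribution of $X$, $\Sigma_D$ and the percentiles $F_{jD}(X_j)$, $j\in L(\Sigma_D)$.*

(iii) *They give the same measure $\nu_{\Sigma,t}$ for every $\Sigma$ and $t$.*

When $\Sigma$ is the identity, (3.1) is just the combined contribution of the classes with independent tests, to which the theory of (1.1) applies. At the other extreme, suppose all tests are linked. Then the atoms of (3.1) are the vectors of class quantiles, and their masses are the class proportions. It remains only to match atoms across different values of $t$.

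Call a representation *separated* if the following holds for each $\Sigma$ that is shared by two or more classes. There are two different tests $j\in L(\Sigma)$, and for each of them a level $t_j$, such that the quantiles $Q_{jr}(t_j)$ of the classes sharing $\Sigma$ are all distinct.

The condition is vacuous if the $\Sigma_r$ are distinct. It also holds if all tests are linked and two of them have distinct class medians. See the Appendix for further discussion.

**Theorem 3.2.** *If $F$ has a separated representation with $m$ classes, then it has no other representation with at most $m$ classes. If in addition every test is linked in every class, then $F$ has no other representation with distinct components, whatever their number.*

For two tests and two classes the answer is complete.

**Theorem 3.3.** *Let $k=m=2$, $P_1\ne P_2$ and $(\rho_1,\rho_2)\neq(0,0)$. Then $F$ has another representation with at most two classes if and only if all of the following hold:*

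(a) *$\pi_1=\pi_2$ and $\rho_1=\rho_2$;*

(b) *one test has the same marginal distribution in both classes;*

(c) *for the other test, $j$ say, the set $\{x:F_{j1}(x)\ne F_{j2}(x)\}$ is not an interval.*

In the exceptional case the ambiguity consists of exchanging $F_{j1}$ and $F_{j2}$ between points at which they meet. The proportions and correlations are identified even then.

### 3.2. Other copulas

Here $k=2$, and all classes have the same known copula $C$. Let $\mathcal C$ be the set of copulas with continuous, strictly positive densities on $[0,1]^2$. Under uniform convergence of densities, $\mathcal C$ is a Baire space.

**Theorem 3.4.** *For every $C$ outside a meagre subset of $\mathcal C$, the following is true of all finite mixtures with copula $C$ and continuous marginals. The distribution of $X$ determines that of $(X,F_{1D}(X_1),F_{2D}(X_2))$. In particular, a two-class mixture whose classes differ in both marginals has no other representation with copula $C$ and distinct components.*

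The meagre set contains more than the independence copula. For $\theta\ne0$, the copula $C_\theta$ of Frank (1979) is defined by

$$1-e^{-\theta C_\theta(s,t)}=\frac{(1-e^{-\theta s})(1-e^{-\theta t})}{1-e^{-\theta}}.$$

**Theorem 3.5.** *For each $\theta\ne0$, the distribution $C_{2\theta}$ can be written, in a continuum of different ways, as an equal mixture of two distributions that have copula $C_\theta$, have continuous marginals, and differ in both marginals.*

So the choice between two standard copula families can decide whether the classes are identifiable. We have no description of all the copulas for which identification fails.

### 3.3. Properties of the estimator

We return to Gaussian copulas. The *local dependence function* of a bivariate density $f$ is $\partial_x\partial_y\log f$ [Holland and Wang (1987)]. For class $r$ it equals

$$\gamma_r(x,y)=\kappa_r\,u_{1r}'(x)\,u_{2r}'(y),\qquad\kappa_r=\rho_r/(1-\rho_r^2).$$

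**Theorem 3.6.** *Suppose the true representation of $F$ has $m$ classes and is the only one with at most $m$ classes.*

(i) *After relabelling, $\hat\pi_r\to\pi_r$, $\widehat\Sigma_r\to\Sigma_r$ and $\|\widehat F_{jr}-F_{jr}\|_\infty\to0$ almost surely.*

(ii) *Assume also that $k=2$, that each $F_{jr}$ has a continuous positive density on $\mathbb R$, that each $\rho_r\neq0$, and that $\gamma_r\ne\gamma_s$ almost everywhere whenever $r\ne s$. Then $\hat\pi_r-\pi_r$ and $\hat\rho_r-\rho_r$ equal $O_p(n^{-1/2})$, and so does $\widehat F_{jr}(x)-F_{jr}(x)$ for Lebesgue almost every $x$.*

Part (ii) is a statement about a fixed $F$, and we claim no uniformity as the correlations approach zero. It covers correlated bivariate normal classes whose precision matrices have different off-diagonal entries. It does not cover normal classes with a common covariance matrix, although (i) does when they are separated.

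## 4. Technical arguments

### 4.1. A lemma on sums of exponentials

Say that a function of $x=(x_1,\dots,x_k)$ has *finite rank* if it is a finite sum of products $\prod_jg_j(x_j)$ of real Borel functions. Call it *additive* if it has the form $\sum_jg_j(x_j)$.

**Lemma 4.1.** *Let $\mu_1,\dots,\mu_k$ be finite Borel measures on $\mathbb R$. Let $A_r$ and $B_r$, for $1\le r\le m$, have finite rank, and suppose that*

$$\sum_rA_re^{B_r}=0\quad\text{almost everywhere with respect to }\mu_1\otimes\dots\otimes\mu_k.\tag{4.1}$$

*Then the $j$th axis can be partitioned, apart from a $\mu_j$-null set, into countably many Borel cells of positive measure, with the following property. For each product $E=\prod_j E_j$ of cells, the indices $r$ can be divided into groups such that*

(a) *$B_r-B_s$ is additive on $E$ if $r$ and $s$ are in the same group;*

(b) *the sum of $A_re^{B_r}$ over each group vanishes on $E$.*

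We use the following consequence of Ax's (1971) proof of Schanuel's conjecture for power series. *If $y_1,\dots,y_N\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then the field generated by the $y_i$ and the $e^{y_i}$ has transcendence degree at least $N$ over $\mathbb C$.* The elimination in Step 2 below is a classical device of differential algebra; see Kolchin (1968).

*Proof. Step 1: Reduction to analytic functions.* Collect into a vector $\xi_j(x_j)\in\mathbb R^{d_j}$ all the functions of $x_j$ that occur as factors in the $A_r$ and $B_r$. The left-hand side of (4.1) is then a real analytic function $\Psi$ of $(\xi_1,\dots,\xi_k)$.

By a *patch* we mean a point, or the image of an open ball under an analytic embedding. Call a Borel set $T$, with $\mu_j(T)>0$, a *cell* if $\xi_j(T)$ lies in some patch $M$ and

$$\mu_j\{x\in T:\xi_j(x)\in M'\}=0\quad\text{for every patch }M'\text{ of dimension less than that of }M.$$

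Every set of positive measure contains a cell. To find one, take a patch of least dimension whose preimage meets the set in positive measure. A maximal disjoint family of cells is therefore countable and exhausts the axis up to a null set.

Let $g$ be analytic and not identically zero on $M$. Each zero of $g$ is a regular zero of $g$ or of one of its partial derivatives. Hence the zeros lie in countably many patches of smaller dimension, and $g\circ\xi_j\ne0$ almost everywhere on $T$.

Now fix a product of cells, with patches $M_1,\dots,M_k$. Applying the last observation and Fubini's theorem in one coordinate at a time, we deduce from (4.1) that $\Psi\equiv0$ on $\prod_jM_j$.

Parametrize $M_j$ by a ball $V_j$. Let $\mathcal R$ be the ring of finite sums of products $\prod_jg_j$, with $g_j$ analytic on $V_j$. This ring is an integral domain, is closed under differentiation, and contains the $A_r$ and $B_r$.

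Put $r$ and $s$ in the same group if $B_r-B_s$ is additive on $\prod_j V_j$. In that case $e^{B_r-B_s}\in\mathcal R$. It therefore suffices to prove that *exponentials of elements of $\mathcal R$, no two of which differ by an additive function, are linearly independent over $\mathcal R$.*

*Step 2: Reduction to two terms.* Suppose not, and take a shortest relation $\sum_{r\le p}A_re^{B_r}=0$. Then every $A_r\ne0$ and $p\ge2$. Apply any first-order partial derivative $\partial$, and eliminate the first term, to obtain

$$\sum_{r=2}^p\big\{A_1(\partial A_r+A_r\partial B_r)-A_r(\partial A_1+A_1\partial B_1)\big\}e^{B_r}=0.$$

This relation is shorter, so its coefficients vanish. Consequently $A_2e^{B_2}/(A_1e^{B_1})$ is locally constant where $A_1A_2\neq0$. With $B=B_2-B_1$, we have there, locally,

$$e^{B}=cA_1/A_2\quad\text{for a constant }c.\tag{4.2}$$

*Step 3: Contradiction.* The function $B$ is not additive. So there are scalar coordinates $s$ and $t$, belonging to different balls, for which $\partial_s\partial_tB\not\equiv0$. Choose a point at which $A_1A_2\,\partial_s\partial_tB\ne0$. Freeze the other coordinates there, and take the point to be $s=t=0$.

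By (4.2), and because $A_1,A_2,B\in\mathcal R$, the germs $B(\cdot,t)$ and $e^{B(\cdot,t)}$ lie in a single finitely generated extension of $\mathbb C$ for all small $t$.

The numbers $\partial_sB(0,t)$ fill an interval. For any $N$ we may thus choose small $t_1,\dots,t_N$ at which they are linearly independent over $\mathbb Q$. The series $y_i=B(\cdot,t_i)-B(0,t_i)$ are then linearly independent over $\mathbb Q$. By Ax's theorem the extension has transcendence degree at least $N$, which is impossible for large $N$. ∎

### 4.2. Proof of Theorem 3.1

We first record a fact about continuous distribution functions. For a Borel set $T$,

$$P_{jr}(T)\text{ is the Lebesgue measure of the image of }T\text{ under }F_{jr}.\tag{4.3}$$

Indeed, the image differs from $\{t:Q_{jr}(t)\in T\}$ by a countable set, consisting of $0$, $1$ and levels at which $F_{jr}$ is flat.

Assume (i). Pool the classes of the two mixtures, and write their difference as $\sum_rc_rP_r=0$. Put $\mu_j=\sum_rP_{jr}$ and $f_{jr}=dP_{jr}/d\mu_j$. Where $u_{jr}$ is infinite we may take $f_{jr}=0$ and redefine $u_{jr}=0$.

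Let $\omega^r_{ij}$ denote the entries of $\Sigma_r^{-1}$. With respect to $\bigotimes_j\mu_j$, the density $p_r$ of $P_r$ is a product of univariate functions multiplied by $e^{B_r}$, where

$$B_r(x)=-\sum_{i<j}\omega_{ij}^r\,u_{ir}(x_i)\,u_{jr}(x_j).$$

Apply Lemma 4.1 to $\sum_r c_rp_r=0$. Subdivide the cells, discarding null pieces, so that each $f_{jr}$ is either positive throughout a cell or zero throughout it.

Fix a product $E$ of cells, and ignore the classes that give it no mass. For each remaining class, $u_{jr}$ is nonconstant on $E_j$, because $P_{jr}(E_j)>0$. Fix one group $\mathcal G$ of remaining classes.

Let $r,s\in\mathcal G$ and $i\ne j$. Taking second differences in (a), we find that

$$\omega^r_{ij}\,\Delta u_{ir}\,\Delta u_{jr}=\omega^s_{ij}\,\Delta u_{is}\,\Delta u_{js},$$

where the increments are between any two points of $E_i$ and any two points of $E_j$. It follows that $\omega^r_{ij}\neq0$ if and only if $\omega^s_{ij}\ne0$. So all classes in $\mathcal G$ have the same set $L$ of linked tests.

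It also follows that, for $j\in L$, the increments of $u_{jr}$ and $u_{js}$ on $E_j$ are proportional. Fix $s\in\mathcal G$ and put $z_j=u_{js}(x_j)$. Since normal scores are nondecreasing,

$$u_{jr}=\alpha_{jr}z_j+\beta_{jr}\ \text{ on }E_j,\qquad\text{with }\alpha_{jr}>0,\quad j\in L,\ r\in\mathcal G.\tag{4.4}$$

By (4.3), (4.4) and a linear change of variable, almost everywhere on $E_j$,

$$f_{jr}=f_{js}\,\alpha_{jr}\,\phi(\alpha_{jr}z_j+\beta_{jr})/\phi(z_j),$$

where $\phi$ is the standard normal density. Hence, almost everywhere on $E$,

$$p_r(x)=g_r(z)\prod_{j\in L}\frac{f_{js}(x_j)}{\phi(z_j)}\ \prod_{j\notin L}f_{jr}(x_j).\tag{4.5}$$

Here $z=(z_j)_{j\in L}$, and $g_r$ is the normal density of the vector $\{(Z_j-\beta_{jr})/\alpha_{jr}\}_{j\in L}$, with $Z\sim N(0,\Sigma_r)$. If $L$ is empty we take $g_r=1$.

Substitute (4.5) into (b), and cancel the positive product over $L$. For almost every value of the unlinked coordinates in $E$,

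$$\sum_{r\in\mathcal G}\Big\{c_r\prod_{j\notin L}f_{jr}(x_j)\Big\}g_r(z)=0.$$

This holds on a set of $z$ of positive Lebesgue measure, and so by analyticity for all $z$. Distinct normal densities are linearly independent [Yakowitz and Spragins (1968)]. Therefore $\sum c_rp_r$ vanishes almost everywhere on $E$ when the sum is taken over the classes in $\mathcal G$ that share a given $g_r$.

The means, variances and correlations of $g_r$ determine the $\alpha_{jr}$, the $\beta_{jr}$ and $\Sigma_r$. Classes sharing $g_r$ thus have the same $\Sigma_r$ and, by (4.4), the same $F_{jr}$ on $E_j$ for $j\in L$. For every bounded Borel function $\psi$ it follows that

$$\sum_rc_r\int_E\psi\big[x,\Sigma_r,\{F_{jr}(x_j)\}_{j\in L(\Sigma_r)}\big]\,dP_r(x)=0.$$

Summing over $E$ gives (ii). Plainly (ii) implies (i).

Finally, consider any class with $\Sigma_r=\Sigma$. The vector $T$ of linked percentiles has a positive density $h_\Sigma$ on $(0,1)^L$ that does not depend on $r$. It is independent of the unlinked results, and $X_j=Q_{jr}(T_j)$ almost surely for $j\in L$. So the law of $(T,X)$ on the event $\Sigma_D=\Sigma$ is

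$$h_\Sigma(t)\,dt\ \nu_{\Sigma,t}(dx).$$

Thus (ii) is equivalent to equality of the measures (3.1) for each $\Sigma$ and almost every $t$. Quantile functions are left-continuous, so this equality extends to every $t$ by taking weak limits from below. ∎

### 4.3. Proof of Theorem 3.2

Use primes for a second representation. By Theorem 3.1 the same correlation matrices occur in both. Fix one of them, $\Sigma$, and consider only the classes having that matrix. We assign to each primed class $s$ an unprimed class $r(s)$.

If there is just one unprimed class, let it be $r(s)$. By (3.1), $Q'_{js}=Q_{j,r(s)}$ for all linked $j$.

Otherwise, let the separating tests be 1 and 2, with levels $t_1$ and $t_2$. By (3.1), the pair $\{Q'_{1s}(t_1),Q'_{2s}(t_2)\}$ equals $\{Q_{1r}(t_1),Q_{2r}(t_2)\}$ for exactly one $r=r(s)$. Either coordinate alone determines $r(s)$.

Given a linked test $j$ and a level $t$, choose $i\in\{1,2\}$ with $i\ne j$. Again by (3.1), $\{Q'_{is}(t_i),Q'_{js}(t)\}$ is the corresponding pair for some unprimed class, and that class must be $r(s)$. Hence $Q'_{js}=Q_{j,r(s)}$ in this case too.

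Now restrict (3.1) to the linked quantiles of class $r$, using the separating levels if there are any. We obtain

$$\sum_{s:\,r(s)=r}\pi'_s\bigotimes_{j\notin L}P'_{js}=\pi_r\bigotimes_{j\notin L}P_{jr}.$$

In particular each $r$ is assigned to at least one $s$. If there are at most $m$ primed classes, the assignment is one-to-one, and the representations agree. If all tests are linked then $P'_s=P_{r(s)}$, so the assignment is one-to-one whenever the $P'_s$ are distinct. ∎

### 4.4. Proof of Theorem 3.3

The representation is separated if $\rho_1\ne\rho_2$, or if $\rho_1=\rho_2\neq0$ and the classes differ in both marginals. Theorem 3.2 deals with these cases. We may therefore assume that $\rho_1=\rho_2\ne0$, $F_{21}=F_{22}$ and $F_{11}\ne F_{12}$.

By Theorem 3.1, every class of any other representation has this same correlation and this same second marginal. Moreover the measures

$$\pi_1\delta_{Q_{11}(t)}+\pi_2\delta_{Q_{12}(t)},\qquad0<t<1,$$

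are determined by $F$. One of them has two atoms, so a representation with at most two classes has proportions $\pi_1$ and $\pi_2$. If these are unequal, they tell the atoms apart for every $t$, and the representation is unique.

If $\pi_1=\pi_2$, the measures determine the pointwise minimum and maximum of $Q_{11}$ and $Q_{12}$, and hence those of $F_{11}$ and $F_{12}$. By continuity, the labels can be exchanged only on whole components of the open set $\{F_{11}\ne F_{12}\}$. Conversely, such an exchange yields continuous distribution functions and leaves (1.2) unchanged. It can produce a new representation if and only if there is more than one component. ∎

### 4.5. Proof of Theorem 3.4

We begin by defining the exceptional set. Take positive integers $m$ and $b$, and put $N=2m+1$. Take also a closed rectangle $W_0$ inside an open rectangle $W\subset(0,1)^2$, both with rational corners.

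Let $\mathcal B$ be the set of $C\in\mathcal C$ for which a system of equations

$$C(s_{i1},t_{j1})=\sum_{r=2}^ma_r\,C(s_{ir},t_{jr}),\qquad1\le i,j\le N,\tag{4.6}$$

has a solution with $s_{ir},t_{jr}\in[0,1]$ and $|a_r|\le b$, subject to three conditions:

- every $(s_{i1},t_{j1})$ lies in $W_0$;
- every $(s_{ir},t_{jr})$ with $r\ge2$ lies outside $W$;
- the $s_{i1}$ are at least $1/b$ apart, and so are the $t_{j1}$.

By compactness, $\mathcal B$ is closed. We show that it has empty interior.

For $0\le p,q<N$, choose a smooth function $\psi_{pq}$ that has compact support in $W$ and equals $s^pt^q$ on $W_0$. If $C\in\mathcal C$ and $\lambda\in\mathbb R^{N^2}$ is small, then $C+\sum\lambda_{pq}\psi_{pq}\in\mathcal C$. The perturbation does not affect the right-hand side of (4.6).

By polynomial interpolation, (4.6) for the perturbed copula therefore determines $\lambda$ as a Lipschitz function of the $s_{ir}$, $t_{jr}$ and $a_r$. These number $2mN+m-1<N^2$. So for almost every small $\lambda$ the perturbed copula is outside $\mathcal B$. The union of the countably many sets $\mathcal B$ is thus meagre. Let $C$ lie outside it.

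Suppose $\sum_rc_rP_r=0$, where each $P_r$ has copula $C$. Partition the $j$th axis into finitely many Borel cells according to which of the values $F_{jr}(x_j)$ coincide. On a product $E$ of cells, group the classes by the pair $(F_{1r},F_{2r})$. Different groups have different pairs at every point of $E$. By (4.3), classes in the same group have the same restriction to $E$.

As in Section 4.2, it suffices to show that the $c_r$ sum to zero over each group that gives $E$ positive mass. Suppose this fails for the group containing class $r$.

Choose $x^0\in E$ such that, for $j=1,2$, the point $x_j^0$ is in the support of the restriction of $P_{jr}$ to $E_j$, and $0<F_{jr}(x^0_j)<1$. Choose $W_0\subset W$ so that this group's pair at $x^0$ is interior to $W_0$, while the other groups' pairs are outside the closure of $W$.

Let $m$ be the number of groups. Arbitrarily near $x_j^0$ there are $N$ points of $E_j$ at which $F_{jr}$ takes distinct values. Evaluate $\sum_sc_sC(F_{1s},F_{2s})=0$ on the resulting grid, and divide by the total coefficient of the chosen group. This gives (4.6) for some $b$, a contradiction.

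Since $C$ has a positive density, the last assertion of the theorem follows as at the end of Section 4.2 and in Section 4.3. ∎

### 4.6. Proof of Theorem 3.5

Reflecting one coordinate changes the sign of the Frank parameter, so assume $\theta>0$. A continuous distribution function $H$ has copula $C_\theta$ if and only if $1-e^{-\theta H(x,y)}$ is a function of $x$ times a function of $y$. To see sufficiency, let $x$, $y$ or both tend to infinity.

Put $\tau=1-e^{-\theta}$. For $0<\alpha<1-\tau$, define $\beta\in(0,1)$ by

$$(1-\alpha)(1-\beta)=\tau(1+\alpha\beta).\tag{4.7}$$

Let $d_\alpha(x)=\alpha+(1-\alpha)x$. Then $x/d_\alpha(x)$ is an increasing bijection of $[0,1]$ that exceeds $x$ on $(0,1)$. On the unit square put

$$H_1(x,y)=-\theta^{-1}\log(1-\tau xy),\qquad H_2(x,y)=H_1\{x/d_\alpha(x),\,y/d_\beta(y)\}.$$

These are distribution functions with copula $C_\theta$, and they differ in both marginals. For $H=\frac12(H_1+H_2)$ we have

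$$1-e^{-2\theta H(x,y)}=\frac{\tau xy}{d_\alpha(x)\,d_\beta(y)}\,\big\{d_\alpha(x)d_\beta(y)+1-\tau xy\big\}.$$

The expression in braces is a bilinear form in $(1,x)$ and $(1,y)$. Its determinant is $(1-\alpha)(1-\beta)-\tau(1+\alpha\beta)$, which vanishes by (4.7). So it factorizes, and $H$ has copula $C_{2\theta}$.

Transforming the marginals of $H$ to uniformity gives a representation of $C_{2\theta}$. The curve $\{(H_1(x,1),H_2(x,1)):0\le x\le1\}$ is unaffected by this transformation. It lies above the diagonal and determines $\alpha$. Different values of $\alpha$ therefore give different representations. ∎

### 4.7. Proof of Theorem 3.6

*Part (i).* We adapt the subsequence argument of Hall and Zhou (2003, Section 5.3). Work on the event that the right-hand side of (2.1) tends to zero. Any subsequence has a further subsequence along which $\hat\pi_r\to\pi'_r$, $\widehat\Sigma_r\to\Sigma'_r$, and each $\widehat F_{jr}$ converges vaguely to some $F'_{jr}$.

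For every interval $T$,

$$\hat\pi_r\widehat P_{jr}(T)\le P(X_j\in T)+2\|\widehat F-F\|_\infty.$$

If $\pi'_r>0$, it follows that $F'_{jr}$ is a proper continuous distribution function, and hence that the convergence is uniform. The Gaussian copula is jointly continuous in its argument and its correlation matrix. So $F$ is the mixture of the limiting classes that have $\pi'_r>0$.

Each such class is absolutely continuous with respect to $F$, and so with respect to a product measure. It is therefore absolutely continuous with respect to the product of its own marginals. Its normal scores then have a Lebesgue density, so $\Sigma'_r$ is nonsingular. The limit is thus a representation with at most $m$ classes, and must be the true one.

*Part (ii).* Let $f_r$ be the density of $P_r$. We shall use the following fact twice.

(∗) *If the $A_r$ have finite rank and $\sum_rA_rf_r=0$ almost everywhere on a product of two Borel sets, then each $A_r=0$ almost everywhere there.*

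To prove it, apply Lemma 4.1 with $B_r=\kappa_ru_{1r}u_{2r}$ and with measures equivalent to Lebesgue measure on the two sets. If $B_r-B_s$ were additive on a product of cells, then passing to the limit in second difference quotients would give $\gamma_r=\gamma_s$ on a set of positive measure. So the groups are singletons, and (∗) follows.

Let $K_r(y\mid x)$ and $K^*_r(x\mid y)$ be the two conditional distribution functions in class $r$. For example,

$$K_r(y\mid x)=\Phi\big[\{u_{2r}(y)-\rho_ru_{1r}(x)\}/(1-\rho_r^2)^{1/2}\big].$$

Let $\mathcal X$ be the set of $x$ for which the $m$ functions $K_r(\cdot\mid x)$ are linearly independent on every open interval. Define $\mathcal Y$ likewise from the $K_r^*$.

Both sets have null complements. Indeed, fix an interval with rational endpoints, and consider the $x$ for which there is a linear dependence on that interval. Choose its coefficients, not all zero, measurably in $x$, and differentiate in $y$. By (∗), these $x$ form a null set.

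Write $\delta$ for the error of an estimate, and put $\Delta_n=\|\widehat F-F\|_\infty$. We argue along a sample path on which (i) holds. For fixed $(x,y)$, Taylor expansion gives

$$\delta F(x,y)=\sum_r\Big\{C_r\,\delta\pi_r+\pi_r\frac{\partial C_r}{\partial\rho_r}\,\delta\rho_r+\pi_rK_r(y\mid x)\,\delta F_{1r}(x)+\pi_rK_r^*(x\mid y)\,\delta F_{2r}(y)\Big\}+R.\tag{4.8}$$

Here $C_r$ and its derivative are evaluated at $\{F_{1r}(x),F_{2r}(y)\}$, and $R$ is of smaller order than the largest error appearing in the sum.

Fix $x_0\in\mathcal X$ and $y_0\in\mathcal Y$. Choose $y_1,\dots,y_m\in\mathcal Y$ so that the matrix $\{K_r(y_i\mid x)\}$ is nonsingular at $x=x_0$, and hence on an open interval $I\ni x_0$. Choose $x_1,\dots,x_m\in\mathcal X$ and $J\ni y_0$ analogously.

Let $\epsilon_n$ be the largest absolute error among the $\pi_r$, $\rho_r$, $F_{1r}(x_i)$ and $F_{2r}(y_i)$, for $1\le i,r\le m$. Solving (4.8) at the points $(x,y_i)$ shows that

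$$\delta F_{1r}(x)=O(\epsilon_n+\Delta_n)\quad\text{for each }x\in I,$$

and similarly for $\delta F_{2r}$ on $J$. In view of (2.1), it is enough to prove that $\epsilon_n=O(\Delta_n)$.

Suppose not. Along a subsequence, $\Delta_n/\epsilon_n\to0$, and the errors defining $\epsilon_n$, divided by $\epsilon_n$, converge to limits that are not all zero. Denote limits of such ratios by dots. The solution just described shows that $\dot F_{1r}$ exists on $I$ and is continuously differentiable there. The same is true of $\dot F_{2r}$ on $J$.

With dots in place of $\delta$, the sum in (4.8) vanishes for $x\in I\cup\{x_1,\dots,x_m\}$ and $y\in J\cup\{y_1,\dots,y_m\}$.

Apply $\partial_x\partial_y$ to this identity on $I\times J$. In the $r$th term write $u=u_{1r}(x)$, $v=u_{2r}(y)$, $\xi_r(u)=\dot F_{1r}(x)/\phi(u)$ and $\eta_r(v)=\dot F_{2r}(y)/\phi(v)$. Let $\ell$ be the logarithm of the standard bivariate normal density with correlation $\rho_r$. The result is $\sum_r\pi_rS_rf_r=0$, where

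$$S_r=\dot\pi_r/\pi_r+\dot\rho_r\,\partial_\rho\ell+\xi_r'(u)+\xi_r(u)\,\partial_u\ell+\eta_r'(v)+\eta_r(v)\,\partial_v\ell.$$

Since $\ell$ is quadratic, $S_r$ has finite rank. By (∗) and continuity, $S_r=0$ on $I\times J$.

Apart from additive terms, $S_r$ equals $\kappa_r\{\xi_r(u)v+u\eta_r(v)\}$ plus a multiple of $uv$. As $\kappa_r\ne0$, it follows that $\xi_r'(u)+\eta_r'(v)$ is constant, so $\xi_r$ and $\eta_r$ are affine.

Then $S_r$ is a linear combination of the constant function and the five score functions of the bivariate normal family, for the means, scales and correlation. These six polynomials are linearly independent. Hence $\dot\pi_r=\dot\rho_r=0$, $\dot F_{1r}=0$ on $I$, and $\dot F_{2r}=0$ on $J$.

The limit of (4.8) at $(x_i,y)$ now reads

$$\sum_r\pi_rK_r(y\mid x_i)\,\dot F_{1r}(x_i)=0,\qquad y\in J.$$

Because $x_i\in\mathcal X$, every $\dot F_{1r}(x_i)=0$. Likewise every $\dot F_{2r}(y_i)=0$. So all the limits vanish, a contradiction. ∎

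## APPENDIX

**Nature of the separation condition.** For two classes with a common nonzero correlation, separation says only that both tests distinguish the classes. This is what irreducibility means for (1.1) when $k=2$.

With more classes, it is not enough that each pair differ in both marginals. Let $\psi_1,\psi_2,\psi_3$ be nonzero smooth functions with disjoint compact supports. Take them so small that

$$G_e=\Phi+e_1\psi_1+e_2\psi_2+e_3\psi_3$$

is a distribution function for each $e\in\{-1,1\}^3$. Let $C$ be any bivariate copula. At a given point, $C\{G_e(x),G_e(y)\}$ depends on at most two coordinates of $e$. Its average over the four vectors with $e_1e_2e_3=1$ therefore equals its average over the other four.

These two four-class representations are different, although in each of them any two classes differ in both marginals. This is why separation asks for a single level at which all the relevant quantiles are distinct.
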